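# Variational Model Probabilities Are More Accurate Than Their Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational transdimensional inference (VTI) fits a normalizing flow within each model and weights the models by their evidence lower bounds. Each weight is too small by a factor $e^{-\Delta}$, where $\Delta$ is the Kullback–Leibler (KL) gap of the flow, and in high dimensions $\Delta$ can diverge. We ask whether the model probabilities can be right nevertheless. We prove that they can, for well-specified variable selection with $n$ observations, a Gaussian design, Gaussian scale-mixture noise and models of size at most $d$. After a data-independent reweighting of model sizes, the expected KL error of the whole distribution over models is $O(d/n)$ times the mean gap, plus $O(n^{-4})$. This holds for any number of candidate predictors, and for every variational family that is closed under translation and contains the isotropic Gaussians. Without reweighting, diagonal Gaussian flows under a Bernoulli inclusion prior give model probabilities that converge in total variation when $d=o(n^{2/3})$. For Gaussian noise this threshold is sharp, although the flows become singular to their targets as soon as $d\gg n^{1/2}$. In that case the reweighting keeps the error bounded even when $d$ is proportional to $n$.

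## 1 Introduction

A transdimensional posterior consists of model probabilities $\pi(m)$ and, for each model $m$, a conditional posterior $\pi_m$ on $\mathbb R^{d_m}$. The VTI method of Davies, Mackinlay, Oliveira and Sisson [8] approximates both by minimizing one reverse KL divergence. If $\Delta_m$ is the KL gap left by the flow in model $m$, the optimal model weights are
$$
q_0(m)\propto \pi(m)\,e^{-\Delta_m}. \tag{1}
$$
Figure 2 of [8] displays two errors for robust variable selection, that of the model weights and that of the flows. This article asks how the two are related:

> Must the flows be accurate for the model probabilities to be accurate?

Equation (1) immediately gives $\mathrm{KL}(\pi\|q_0)\le\sum_m\pi(m)\Delta_m$, so small gaps suffice. But the gaps grow with dimension, and only their variation across models affects (1). That variation is hard to access. The posterior can be spread over exponentially many models, and for a flow each $\Delta_m$ is the value of a non-convex optimization problem with no closed form.

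**Background: CoSMIC flows.** VTI embeds every model in a space of common dimension. A CoSMIC flow moves the active coordinates to the left, applies autoregressive transforms to them, and leaves the others unchanged. The inactive coordinates then cancel from the loss [8, Section 2]. Model $m$ is therefore fitted from a family $\mathcal Q_{d_m}$ of densities that depends on $m$ only through its dimension, and the context input selects the member. This is the only feature of the construction that we use.

**Contributions.** We answer the question in the negative, for the robust regression likelihood of [8] with a random design (Section 2).

- For essentially any flow architecture, a reweighting of model sizes makes the error of the model probabilities smaller than the mean gap by a factor $O(d/n)$ (Theorem 3.1). The main step shows that $\sqrt{\Delta_m}$ is a Lipschitz function of typical data, with a small constant that does not depend on the family.
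- We bound the size bias itself, which gives guarantees for unmodified VTI (Theorem 3.3).
- For Gaussian noise and diagonal Gaussian flows, the mean gap and the model error have exact orders $d^2/n$ and $d^3/n^2$. An explicit reweighting reduces the latter to $O(d^2/n^2)$ (Section 5).

## 2 Formulating the error of the model weights

A model is a subset $m\subseteq\{1,\dots,p\}$, and $d_m=|m|$. The design $X\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,1/n)$ entries. Independently of $X$, draw $m^\circ$ from the model prior, and set
$$
\theta^\circ\sim\mathcal N(0,\tau^2I_{d_{m^\circ}}),\qquad y=X_{m^\circ}\theta^\circ+\varepsilon .
$$
The $\varepsilon_i$ are independent with density $e^{-V}$, a fixed finite mixture of centered normal densities. This includes the two-component outlier model of [8], which need not be log-concave. For unit-variance predictors, $\tau$ corresponds to a prior standard deviation $\tau/\sqrt n$. Posteriors given $\mathcal D=(X,y)$ are computed under this model, and $\mathbb E$ averages over it.

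**Assumption 2.1.** For each $k\ge1$, the family $\mathcal Q_k$ of densities on $\mathbb R^k$ is closed under translation and contains $\mathcal N(0,vI_k)$ for all $v>0$.

Diagonal Gaussians and affine autoregressive flows of any depth and width satisfy this. So do spline flows followed by a scaling and a context-dependent shift. Define
$$
\Delta_m=\inf_{q\in\mathcal Q_{d_m}}\mathrm{KL}(q\|\pi_m),\qquad \Delta_\emptyset=0 .
$$
This is upper semicontinuous in $\mathcal D$, hence measurable.

For a deterministic sequence $w=(w_k)$, adding $w_{d_m}$ to the log prior in the VTI loss changes (1) to $q_w(m)\propto\pi(m)\exp(w_{d_m}-\Delta_m)$. We compare the *model error* and the *mean gap*,
$$
R(w)=\mathbb E\,\mathrm{KL}(\pi\|q_w),\qquad G=\mathbb E\sum_m\pi(m)\Delta_m .
$$
The direction of the divergence in $R$ matches the cross-entropy criterion of [8]. By Pinsker's inequality, $R(w)\to0$ implies that $\mathrm{TV}(\pi,q_w)\to0$ in probability.

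Given $m^\circ=m$, the law of $\Delta_m$ depends only on $k=d_m$. Let $\Delta^{(k)}$ have this law, put $K=d_{m^\circ}$, and set
$$
g_k=\mathbb E\,\Delta^{(k)},\qquad b_k=-\log\mathbb E\,e^{-\Delta^{(k)}},\qquad\text{so that}\quad 0\le b_k\le g_k .
$$

**Lemma 2.2.** We have $G=\mathbb E g_K$ and $R(w)\le \mathbb E[g_K-w_K]+\log\mathbb E\,e^{w_K-b_K}$.

*Proof.* By definition,
$$
\mathrm{KL}(\pi\|q_w)=\sum_m\pi(m)(\Delta_m-w_{d_m})+\log\sum_m\pi(m)e^{w_{d_m}-\Delta_m}. \tag{2}
$$
Take expectations and apply Jensen's inequality to the logarithm. Then use $\mathbb E\sum_m\pi(m)F(m,\mathcal D)=\mathbb EF(m^\circ,\mathcal D)$. ∎

The lemma reduces a question about $2^p$ models to the fluctuations of the gap in one correctly specified model. No union bound is needed, which is why $p$ does not enter the bounds of the next section.

## 3 Bounding the error for an arbitrary flow

Throughout this section, Assumption 2.1 holds, $\tau\ge1$, and $d\ge1$ is an integer with
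$$
\log n\le d\le c_0n .
$$
The positive constants $c_0,c,C$ depend only on the noise law. In particular, they do not depend on $p$, $\tau$ or the families $\mathcal Q_k$. Proofs are in Appendices A and B.

### 3.1 Estimation with a size correction

**Theorem 3.1.** For all $k\le d$,
$$
g_k\le C\frac{d^2}{n},\qquad g_k-b_k\le C\frac dn\,g_k+Cn^{-4}. \tag{3}
$$
Consequently, for every model prior supported on $\{d_m\le d\}$,
$$
R(b)\le C\,\frac dn\,G+Cn^{-4}.
$$

Thus, up to an error much smaller than the gap, the only effect of an imperfect flow on the model weights is to change the prior on model size.

The change can be undone without computing any marginal likelihood. Indeed, $R(w)$ differs by a constant from $\mathbb E[-\log q_w(m^\circ)]$. This is a convex function of $w$ that can be estimated from VTI fits to simulated data, and its infimum is at most its value at $b$.

### 3.2 Estimation without a correction

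To control the size bias, the families in different dimensions must be related.

- They are *extendable* if $q\in\mathcal Q_k$ implies $q\otimes\nu\in\mathcal Q_{k+1}$ for every univariate Gaussian $\nu$.
- They are *restrictable* if, for $q\in\mathcal Q_{k+1}$ and almost every value of the first coordinate, the conditional law of the other coordinates lies in $\mathcal Q_k$.

Affine flows of any depth are extendable when their conditioners can ignore an input. A single autoregressive layer is restrictable when its class of conditioners is closed under fixing an input. Diagonal Gaussians, full Gaussians and product densities have both properties.

**Proposition 3.2.** (a) For restrictable families, $b_{k+1}\ge b_k$ for all $k$. (b) For extendable families, $g_{k+1}\le g_k+Cd/n$ for $0\le k<d$.

Part (a) says that the implicit change of prior always favors smaller models.

For an integer $1\le s\le\min(p,d/2)$, consider the prior that includes each predictor independently with probability $s/p$, conditioned on $d_m\le2s$. The case $s=p/2$ is the uniform prior used in [8]. Write $R_s(0)$ for the error of unmodified VTI under this prior, and $\bar g=\max_{k\le d}g_k$.

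**Theorem 3.3.** Let $0<\delta<1$.

(a) If the families are extendable and restrictable, then $R_s(0)\le Cd^3/n^2$ for every $s$.

(b) If they are extendable, then $R_s(0)\le C\delta^{-2}d^3/n^2$ for all but at most $\delta d$ values of $s$.

(c) If they are restrictable, then $R_s(0)\le C\delta^{-2}(d/n)\,\bar g+Cn^{-4}$ for all but at most $\delta d$ values of $s$.

In particular, diagonal Gaussian flows give asymptotically exact model probabilities when $d=o(n^{2/3})$. Since Theorem 3.1 and part (c) are relative bounds, a richer family inherits a longer range. One affine autoregressive layer that can represent linear conditioners is already enough for the following.

**Corollary 3.4.** If each $\mathcal Q_k$ contains all Gaussians, then $\bar g\le C(d^3/n^2+d^{3/2}/n)$. Hence, when $d=o(n^{3/4})$, we have $R(b)\to0$ for every prior supported on $\{d_m\le d\}$. If the families are also restrictable, then $R_s(0)\to0$ uniformly over all but $o(d)$ values of $s$.

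## 4 Related work

The optimal weights (1) are derived in [8]. Yin and Jiao [22] write them in this form, note that unequal gaps bias them, and describe a correction by importance sampling. Neither paper bounds the bias. Consistency of model selection by the evidence lower bound is studied in [6, 24], and contraction rates for variational model averages in [16]. Those results concern recovery of the truth. Ours concern the distance to the exact model posterior, also when that posterior does not concentrate.

The usual route to accurate model probabilities is to approximate each marginal likelihood accurately, as in the uniform Laplace approximations of [2, 11]. General guarantees for Gaussian approximations require $d^2\ll n$ (see [9, 10]). Katsevich and Katsevich [9] pass this barrier by adding correction terms built from higher derivatives. Like Tierney and Kadane [20], they also find cancellation in ratios of integrals over a single model. The cancellation proved here is across models, needs no expansion, and holds for arbitrary variational families.

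The closest result is due to Lee and Deb [12]. For linear regression with Gaussian noise, they show that a mean-field empirical Bayes estimator of a finite-dimensional hyperparameter is efficient for $p\ll n^{2/3}$ and not beyond. They extend the range to $n^{3/4}$ by debiasing. The exponent $2/3$ arises there for the same reason as here: a bias of order $p/n$ competes with fluctuations of order $p^{-1/2}$. Our results control the entire distribution over models, and allow general flows, non-Gaussian noise and $p\gg n$.

Fully factorized approximations in regression can be correct to leading order [15], but fail when $p\asymp n$ [18]. There they are replaced by the TAP free energy [5, 19]. The reweighting in Theorem 5.2 plays a role similar to the TAP correction, and leaves a bounded KL error on the joint law of all $p$ inclusion indicators.

Several of our tools are borrowed. The last step of Lemma 2.2 is the Nishimori identity, and Proposition 3.2(b) is a cavity argument [23]. Lemma A.1 is Herbst's argument [4]. Lemma A.2(iv) follows the landscape analysis of [13], and Lemma A.3 adapts the transport proofs of [7, 17]. The splitting of the noise in Appendix C is the measure decomposition used in [3, 14].

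## 5 Example: Gaussian noise and diagonal Gaussian flows

Let the noise be $\mathcal N(0,1)$ and let $\mathcal Q_k$ be the diagonal Gaussians. Here the bounds can be matched from below. Proofs are in Appendix C.

**Theorem 5.1.** Fix $\tau>0$, let $2\le p\le n$, and take the uniform prior on all $2^p$ models. With constants depending only on $\tau$,
$$
G\asymp p^2/n,\qquad R(0)\asymp p^3/n^2 .
$$
As $n\to\infty$, the following limits hold in probability.

(a) If $p\gg n^{1/2}$, the total variation distance between $\pi_{m^\circ}$ and its best diagonal Gaussian approximation tends to $1$.

(b) If $p\ll n^{2/3}$, then $\mathrm{TV}(\pi,q_0)\to0$.

(c) If $p\gg n^{2/3}$, then $\mathrm{TV}(\pi,q_0)\to1$.

Given the data, $m^\circ$ is a draw from $\pi$. So for $n^{1/2}\ll p\ll n^{2/3}$, the flow is asymptotically singular to its target on models carrying almost all the posterior mass, while the model probabilities are asymptotically exact. The theorem also shows that the rates in Theorem 3.3 cannot be improved in general.

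**Theorem 5.2.** For all $n$, $p$ and $\tau>0$, and every model prior, the choice $w_k=g_k/(1+2\tau^2/n)$ gives
$$
R(w)\le\frac{2\tau^2}{n}\,G\le\frac{\tau^6}{2}\,\frac{\mathbb E[K(K-1)]}{n^2}.
$$

Here $g_k$ is the expectation of the explicit Wishart statistic (11). For example, take $p=n$, $\tau=1$ and the uniform prior. The mean gap and the uncorrected model error are both of order $n$, while the corrected error is at most $1/8$.

## 6 Discussion

A large variational gap does not by itself make the model weights unreliable. In the setting studied here, nearly all of the gap is a deterministic function of model size, whatever the flow. A size correction can therefore do work that would otherwise need a more expressive architecture.

We analyzed the optimum at which the context input selects the best flow for every model and the model weights are unrestricted. If training or weight sharing increases the gaps by $a_m\ge0$, then (2) shows that the error increases by at most $\mathbb E\sum_m\pi(m)a_m$. We do not bound this term.

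The guarantees are averages under a correctly specified model with an independent Gaussian design, so they do not cover the misspecified experiments or the graph posteriors of [8]. The lower bounds concern Gaussian noise and diagonal flows only. We do not know whether the factor $d/n$ in Theorem 3.1, or the exponent $3/4$ in Corollary 3.4, is optimal.

## A Analysis of the gap in a single model

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_4$ for the $\ell^4$ norm and $\|\cdot\|$ for the operator norm. Scalar functions act on vectors coordinatewise. The constants $c,C$ may change from line to line, and $c_0$ is chosen last, sufficiently small. We use standard Gaussian and Bernstein concentration and net arguments [4, 21].

### A.1 Regularity of the noise and two general facts

Let $\sigma$ be the largest standard deviation in the noise mixture. Then
$$
V(r)=\frac{r^2}{2\sigma^2}-\log\Big(A_0+\sum_jA_je^{-\alpha_jr^2}\Big)
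$$
for finitely many positive constants $A_j,\alpha_j$. So $V(r)-r^2/(2\sigma^2)$ and its first three derivatives are bounded. Its derivative $\chi$ is odd, and nonnegative on $[0,\infty)$. Since $V$ is even and increasing on $[0,\infty)$, for $t\ge0$ we have
$$
\mathbb E\chi(\varepsilon_1+t)=\int_0^\infty\chi(r)\big(e^{-V(r-t)}-e^{-V(r+t)}\big)\,dr\ge0 .
$$
By symmetry it follows that
$$
t\,\mathbb EV'(\varepsilon_1+t)\ge t^2/\sigma^2\quad(t\in\mathbb R),\qquad J:=\mathbb EV''(\varepsilon_1)\ge\sigma^{-2}. \tag{4}
$$

The increasing map $T$ that transports $\mathcal N(0,1)$ to the noise law is Lipschitz. Indeed, $T$ is odd, and $T'(x)$ is the ratio of the Gaussian hazard rate at $x$ to the noise hazard rate at $T(x)$. The density $e^{-V}$ is within constant factors of that of $\mathcal N(0,\sigma^2)$. So for $x\ge0$ the ratio is at most $C(1+x)/(1+T(x))$, and $T(x)/x\to\sigma$.

If $\log(\mu/\tilde\mu)=f+\text{const}$, then
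$$
\mathrm{KL}(q\|\tilde\mu)=\mathrm{KL}(q\|\mu)+\mathrm{KL}(\mu\|\tilde\mu)+(\mathbb E_qf-\mathbb E_\mu f). \tag{5}
$$

**Lemma A.1.** Let $F\ge0$ be a function of a standard Gaussian vector such that $\sqrt F$ is $L$-Lipschitz. Then $\operatorname{Var}F\le4L^2\,\mathbb EF$ and $-\log\mathbb Ee^{-F}\ge\mathbb EF/(1+2L^2)$.

*Proof.* We have $|\nabla F|^2\le4L^2F$ almost everywhere, so the first claim is the Gaussian Poincaré inequality. Let $\Lambda(t)=\log\mathbb Ee^{-tF}$. The Gaussian log-Sobolev inequality for $e^{-tF/2}$ gives $t\Lambda'-\Lambda\le-2L^2t^2\Lambda'$, that is, $(\Lambda/t)'\le-2L^2\Lambda'$. Integrating over $(0,1]$ gives $\Lambda(1)+\mathbb EF\le-2L^2\Lambda(1)$. ∎

### A.2 The posterior on typical data

Fix $1\le k\le d$. In Appendices A and B, $X$ denotes the $n\times k$ design of the true model. Write $\varepsilon=T(\xi)$ and $\theta^\circ=\tau\zeta$, so that $\omega=(\sqrt nX,\xi,\zeta)$ is a standard Gaussian vector. Translated by $-\theta^\circ$, the conditional posterior is $\mu\propto e^{-U}$, where
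$$
U(u)=\sum_{i=1}^nV\big(\varepsilon_i-(Xu)_i\big)+\tfrac12|\zeta+u/\tau|^2 .
$$
By translation invariance, $\Delta^{(k)}=\Delta(\omega):=\inf_{q\in\mathcal Q_k}\mathrm{KL}(q\|\mu)$. Put $\kappa=J+\tau^{-2}\in[c,C]$. Let $D_u$ be the diagonal matrix with entries $\min(1,|(Xu)_i|)$.

**Lemma A.2.** There is an event $\Omega_k$ with $\mathbb P(\Omega_k^c)\le Ce^{-10d}$ on which, for all $u\in\mathbb R^k$:

(i) $\|X\|\le2$, $|\varepsilon|\le C\sqrt n$, $|\nabla U(0)|\le C\sqrt d$ and $\|\nabla^2U(u)\|\le C$;

(ii) $\|D_uX\|\le C(\sqrt d+|u|)/\sqrt n$;

(iii) $\|\nabla^2U(u)-\kappa I\|\le C(\sqrt d+|u|)/\sqrt n$;

(iv) $\langle\nabla U(u)-\nabla U(0),u\rangle\ge c|u|^2$.

*Proof.* Each of the finitely many events used below fails with probability at most $Ce^{-10d}$, or at most $Ce^{-cn}\le Ce^{-10d}$.

(i) The singular values of $X$ lie in $[1/2,2]$, and $|\varepsilon|\le C\sqrt n$. Given such an $\varepsilon$, the vector $\nabla U(0)=-X^\top V'(\varepsilon)+\zeta/\tau$ is a centered isotropic Gaussian with variance at most $C$. The Hessian bound holds because $V''$ is bounded.

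(ii) On $\mathbb R^n$ define the norm
$$
N(t)=\inf\{|t_1|+\sqrt d\,n^{-1/4}|t_2|_4:\ t=t_1+t_2\}\le|t| .
$$
For a standard Gaussian vector $Z$ we have $\mathbb EN(Z)\le\sqrt d\,n^{-1/4}(3n)^{1/4}\le2\sqrt d$. Gaussian concentration and a $1/2$-net of the unit sphere of $\mathbb R^k$ then give $N(Xv)\le C\sqrt{d/n}\,|v|$ for all $v$. Thus
$$
Xv=v_1+v_2,\qquad |v_1|\le C\sqrt{d/n}\,|v|,\qquad |v_2|_4\le Cn^{-1/4}|v| .
$$
Take $|v|=1$, and decompose $Xu=u_1+u_2$ in the same way. The $i$th entry of $D_u$ is at most $|u_{2,i}|+|u_{1,i}|^{1/2}$. Hölder's inequality gives
$$
|D_uXv|\le|v_1|+|v_2|_4|u_2|_4+|v_2|_4|u_1|^{1/2}\le\frac{C}{\sqrt n}\Big(\sqrt d+|u|+(\sqrt d\,|u|)^{1/2}\Big),
$$
which proves (ii).

(iii) For a unit vector $v$, the sum $\sum_iV''(\varepsilon_i)(Xv)_i^2$ is an average of $n$ independent sub-exponential variables with mean $J$. Bernstein's inequality and a $1/4$-net give (iii) at $u=0$. The general case follows from (i), (ii) and
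$$
|V''(r-t)-V''(r)|\le C\min(1,|t|). \tag{6}
$$

(iv) By (iii), there is a constant $r_1>0$ with $\nabla^2U\succeq(\kappa/2)I$ on the ball $|u|\le r_1\sqrt n$. This proves (iv) on that ball. In general, with $t=Xu$, the left side of (iv) is at least
$$
S(u)=\sum_it_i\big[V'(\varepsilon_i)-V'(\varepsilon_i-t_i)\big].
$$
Since $\chi$ is bounded, $S(u)\ge|Xu|^2/\sigma^2-C\sqrt n\,|Xu|$. This proves (iv) for $|u|\ge r_2\sqrt n$, with $r_2$ a large constant.

For a fixed $u$ in the remaining shell, the summands of $S(u)$ are independent and bounded in absolute value by $Ct_i^2$. By (4), each has mean at least $|u|^2/(n\sigma^2)$. Hence $S(u)\ge|u|^2/(2\sigma^2)$ with probability at least $1-2e^{-cn}$. When $\|X\|\le2$, the function $S$ is $C\sqrt n$-Lipschitz on the ball $|u|\le r_2\sqrt n$. A union bound over a net of the shell with mesh $c\sqrt n$, which has at most $C^k$ points, finishes the proof. ∎

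### A.3 Transport inequalities without log-concavity

Let $W$ be the quadratic Wasserstein distance, and let $\mathcal I(q\|\mu)=\mathbb E_q|\nabla\log(q/\mu)|^2$.

**Lemma A.3.** There is $\eta=e^{-cn}$ such that the following holds on $\Omega_k$. We have $\mathbb E_\mu|u|^2\le Cd$, and every density $q$ with $\mathrm{KL}(q\|\mu)<\infty$ satisfies
$$
W(q,\mu)^2\le C\big(\mathrm{KL}(q\|\mu)+\eta\big).
$$
If $q$ is also smooth and positive, then $\mathrm{KL}(q\|\mu)\le C(\mathcal I(q\|\mu)+\eta)$.

*Proof.* By (i) and (iv), $c|u|^2-Cd\le U(u)-U(0)\le C|u|^2+Cd$. Hence $\mu(u)\le e^{Cd-c|u|^2}$, and $\mathbb E_\mu e^{c|u|^2}\le e^{Cd}$ for a smaller $c$. This gives the second-moment bound. Define
$$
B(u,v)=U(u)-U(v)-\langle\nabla U(v),u-v\rangle,\qquad M(u,v)=B(u,v)+B(v,u).
$$
We claim that, for a small constant $r_0>0$,
$$
\min\{B(u,v),M(u,v)\}\ge c|u-v|^2-C|v|^2\,\mathbf 1\{|v|>r_0\sqrt n\}. \tag{7}
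$$

Since $M(u,v)=\langle\nabla U(u)-\nabla U(v),u-v\rangle$, (i) and (iv) give $M\ge c|u|^2-C|u||v|-C|v|^2$. So $M\ge c|u-v|^2-C|v|^2$ everywhere. The same bound holds for $B$, because $B(u,0)\ge c|u|^2$ by (iv) and
$$
B(u,v)=B(u,0)-B(v,0)-\langle\nabla U(v)-\nabla U(0),u-v\rangle .
$$

Now let $|v|\le r_0\sqrt n$. If $|u|\le r_1\sqrt n$, strong convexity on that ball gives $M\ge c|u-v|^2$. Otherwise $|u-v|\ge(r_1-r_0)\sqrt n$, and the term $C|v|^2$ can be absorbed when $r_0$ is small. The formula $B(u,v)=\int_0^1M(v+t(u-v),v)\,dt/t$ transfers this bound to $B$, which proves (7). By the exponential moment bound, the last term of (7) has $\mu$-expectation at most $Ce^{-cn}=C\eta$.

We use the above-tangent form of the displacement convexity of entropy ([7], [1, Chapter 10]). Let $q_0,q_1$ have finite second moments and entropies, with $q_0$ smooth, positive and of finite Fisher information. Then their optimal coupling $(u_0,u_1)$ satisfies
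$$
\int q_1\log q_1\ge\int q_0\log q_0+\mathbb E\langle\nabla\log q_0(u_0),u_1-u_0\rangle .
$$
Finiteness of $\mathrm{KL}(q\|\mu)$ gives $q$ a finite second moment and entropy. Let $u\sim q$ and $v\sim\mu$ be optimally coupled. Applying the inequality in each direction gives
$$
\mathbb EB(u,v)\le\mathrm{KL}(q\|\mu)\le W\sqrt{\mathcal I}-\mathbb EB(v,u),
$$
where only the second inequality needs $q$ smooth and positive with $\mathcal I<\infty$.

The first inequality and (7) give the Wasserstein bound. Together the two give $\mathbb EM\le W\sqrt{\mathcal I}$, so $W^2\le C(\mathcal I+\eta)$ by (7). Finally $-B(v,u)\le C|u-v|^2$ by (i), so $\mathrm{KL}(q\|\mu)\le W\sqrt{\mathcal I}+CW^2\le C(\mathcal I+\eta)$. ∎

Take $q=\mathcal N(-\nabla U(0)/\kappa,I/\kappa)$. By (iii), the vector $\nabla\log(q/\mu)=\nabla U(u)-\nabla U(0)-\kappa u$ has norm at most $C|u|(\sqrt d+|u|)/\sqrt n$. Since $\mathbb E_q|u|^4\le Cd^2$, Lemma A.3 gives
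$$
\Delta(\omega)\le \mathrm{KL}(q\|\mu)\le Cd^2/n\le d\qquad\text{on }\Omega_k. \tag{8}
$$

For arbitrary $\omega$, take $q=\mathcal N(0,I)$. The bound $V(r)\ge r^2/(2\sigma^2)-C$ gives $\int e^{-U}\le e^{Cn}\det(X^\top X)^{-1/2}$, so
$$
\Delta\le C\big(n+|\varepsilon|^2+\|X\|_F^2+|\zeta|^2\big)+|\log\det X^\top X| .
$$
The determinant is distributed as $\prod_{j=0}^{k-1}(\chi^2_{n-j}/n)$, and the logarithm of each factor is bounded in $L^2$. Hence $\mathbb E\Delta^2\le Cn^2$. Since $d\ge\log n$, Cauchy–Schwarz gives
$$
\mathbb E[\Delta\mathbf 1_{\mathcal A}]\le Cn^{-4}\qquad\text{whenever }\mathbb P(\mathcal A)\le Ce^{-10d}. \tag{9}
$$

### A.4 Concentration of the gap

**Lemma A.4.** For $\omega,\tilde\omega\in\Omega_k$,
$$
\sqrt{\Delta(\tilde\omega)}\le\sqrt{\Delta(\omega)}+L|\omega-\tilde\omega|+C\sqrt\eta,\qquad L=C\sqrt{d/n}.
$$

*Proof.* The main effect of changing the data is to move the posterior, and a translation of the flow absorbs this. Mark quantities belonging to $\tilde\omega$ with a tilde, and set $h=(\nabla U(0)-\nabla\tilde U(0))/\kappa$.

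We have $\|X-\tilde X\|\le|\omega-\tilde\omega|/\sqrt n$, $|\varepsilon-\tilde\varepsilon|\le C|\omega-\tilde\omega|$ and $|V'(\varepsilon)|\le C\sqrt n$. Together with (i), these give $|h|\le C\min(\sqrt d,|\omega-\tilde\omega|)$.

Let $\tilde\mu_h\propto e^{-\tilde U(\cdot+h)}$ and $f(u)=\tilde U(u+h)-U(u)$. Put
$$
\Gamma(u)=\nabla U(u)-\nabla U(0)=X^\top\big[V'(\varepsilon)-V'(\varepsilon-Xu)\big]+u/\tau^2 .
$$
By the choice of $h$,
$$
\nabla f(u)=\big[\nabla\tilde U(u+h)-\nabla\tilde U(u)-\kappa h\big]+\big[\tilde\Gamma(u)-\Gamma(u)\big].
$$
By (iii), the first bracket has norm at most $C|h|(\sqrt d+|u|)/\sqrt n$.

For the second bracket, first replace $\varepsilon$ by $\tilde\varepsilon$ in $\Gamma$. By (6), the vector $V'(\varepsilon)-V'(\varepsilon-Xu)$ changes by $D_ua$ for some $a$ with $|a|\le C|\varepsilon-\tilde\varepsilon|$, and (ii) bounds $X^\top D_ua$. Then replace $X$ by $\tilde X$, which changes $\Gamma(u)$ by at most $C\|X-\tilde X\||u|$. Altogether,
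$$
|\nabla f(u)|\le\lambda(\sqrt d+|u|),\qquad\lambda=C|\omega-\tilde\omega|/\sqrt n .
$$

Lemma A.3 for $\tilde\omega$ now gives $\mathrm{KL}(\mu\|\tilde\mu_h)\le C(\lambda^2d+\eta)$. Take $q\in\mathcal Q_k$ with $D:=\mathrm{KL}(q\|\mu)\le\Delta(\omega)+1\le2d$. Then $W=W(q,\mu)$ satisfies $W^2\le C(D+\eta)\le Cd$. Under the optimal coupling of $u\sim q$ and $v\sim\mu$,
$$
|\mathbb E_qf-\mathbb E_\mu f|\le\lambda\,\mathbb E\big[|u-v|(\sqrt d+|v|+|u-v|)\big]\le C\lambda\sqrt d\,W\le C\lambda\sqrt{d(D+\eta)} .
$$
By (5), $\mathrm{KL}(q\|\tilde\mu_h)\le(\sqrt D+C\lambda\sqrt d+C\sqrt\eta)^2$. The left side is at least $\Delta(\tilde\omega)$ by translation invariance. Let $D\downarrow\Delta(\omega)$. ∎

*Proof of Theorem 3.1.* The case $k=0$ is trivial, and the bound on $g_k$ follows from (8) and (9). For all $\omega$ define
$$
H(\omega)=\min\Big\{\sqrt d,\ \inf_{\tilde\omega\in\Omega_k}\big(\sqrt{\Delta(\tilde\omega)}+L|\omega-\tilde\omega|\big)\Big\}.
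$$
This function is $L$-Lipschitz. By Lemma A.4 and (8), $\sqrt\Delta-C\sqrt\eta\le H\le\sqrt\Delta$ on $\Omega_k$. With (9), this gives $g_k\le\mathbb EH^2+Cn^{-4}$. Since $H^2\le d$,
$$
\mathbb Ee^{-\Delta}\le\mathbb Ee^{-H^2}+Ce^{-10d}\le(1+Ce^{-9d})\,\mathbb Ee^{-H^2}.
$$
Lemma A.1 for $F=H^2$ therefore gives $b_k\ge g_k/(1+2L^2)-Cn^{-4}$, which implies (3). Finally, $R(b)\le\mathbb E[g_K-b_K]$ by Lemma 2.2. ∎

## B Analysis of the dependence on model size

*Proof of Proposition 3.2(a).* Consider the true model of size $k+1$. Let $x$ be its first column and $\pi_1$ the posterior of its first coefficient. Given that this coefficient equals $t$, the posterior of the others is that of a $k$-dimensional regression with response $y-tx$. Call its gap $\Delta[t]$.

For $q\in\mathcal Q_{k+1}$ with first marginal $q_1$, the chain rule and the Gibbs variational principle bound the divergence of $q$ from the posterior below by
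$$
\mathrm{KL}(q_1\|\pi_1)+\mathbb E_{t\sim q_1}\Delta[t]\ \ge\ -\log\mathbb E_{t\sim\pi_1}e^{-\Delta[t]} .
$$
Hence $e^{-b_{k+1}}\le\mathbb E\,\mathbb E_{t\sim\pi_1}e^{-\Delta[t]}=\mathbb Ee^{-\Delta[\theta_1^\circ]}$. The response $y-\theta^\circ_1x$ is generated by the $k$-dimensional model, so the last expectation equals $e^{-b_k}$. ∎

*Proof of Proposition 3.2(b).* Adjoin to $\omega$ an independent column $x\sim\mathcal N(0,I/n)$ and an independent coefficient. Write $U^+(u,v)$ and $\mu^+$ for the resulting potential and posterior, where $v\in\mathbb R$. If $k=0$, the variable $u$ is absent and $\Omega_0=\{|\varepsilon|\le C\sqrt n\}$.

Fix $\omega\in\Omega_k$, and choose $q\in\mathcal Q_k$ with $\mathrm{KL}(q\|\mu)\le\Delta(\omega)+1/n$. By (8) and Lemma A.3, $W=W(q,\mu)\le Cd/\sqrt n$. Neither $q$ nor $\mu$ depends on $x$. Set
$$
\beta=\partial_vU^+(0,0),\qquad\nu=\mathcal N(-\beta/\kappa,1/\kappa),\qquad z(u)=V'(\varepsilon)-V'(\varepsilon-Xu),
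$$
$$
f(u,v)=U^+(u,v)-U^+(u,0)-\beta v-\kappa v^2/2 .
$$
Given $\omega$, the variable $\beta$ is a centered Gaussian with variance at most $C$. The map $z$ is $C$-Lipschitz with $z(0)=0$, and $\partial_vf(u,0)=x^\top z(u)$. By extendability and (5),
$$
\Delta^{(k+1)}\le\mathrm{KL}(q\|\mu)+\mathrm{KL}(\mu\otimes\nu\|\mu^+)+(\mathbb E_{q\otimes\nu}f-\mathbb E_{\mu\otimes\nu}f). \tag{10}
$$

On $\Omega_{k+1}$, integrating (iii) in the last coordinate gives
$$
|\nabla f(u,v)|\le|x^\top z(u)|+C|v|(\sqrt d+|u|+|v|)/\sqrt n .
$$
The average of $(x^\top z(u))^2$ over $x$ is at most $C|u|^2/n$. By Lemma A.3, the second term of (10), restricted to $\Omega_{k+1}$, therefore has conditional expectation at most $Cd/n$.

For the third term, put $r=\varepsilon-Xu$. The gradient of $f-v\,x^\top z(u)$ in $u$ is
$$
-X^\top\big[V'(r-vx)-V'(r)+v\,x\odot V''(r)\big],
$$
where $\odot$ is the coordinatewise product. Its norm is at most $Cv^2|x|_4^2$. So the third term is bounded in absolute value by
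$$
|\mathbb E_\nu v|\,\big|x^\top(\mathbb E_qz-\mathbb E_\mu z)\big|+C\,(\mathbb E_\nu v^2)\,|x|_4^2\,W .
$$
Here $|\mathbb E_qz-\mathbb E_\mu z|\le CW$ and $\mathbb E|x|_4^4=3/n$. By Cauchy–Schwarz, the conditional expectation is at most $CW/\sqrt n\le Cd/n$. Average over $\omega$, and apply (9) to the event that $\Omega_k$ or $\Omega_{k+1}$ fails. ∎

*Proof of Theorem 3.3.* Let $\gamma=\max_{k\le d}(g_k-b_k)$. By (3),
$$
\gamma\le C(d/n)\bar g+Cn^{-4}\le Cd^3/n^2 .
$$
Call $s$ *$\ell$-regular* if $|b_k-b_s|\le\ell|k-s|+\gamma$ for all $k\le d$.

The event on which the prior is conditioned has probability at least $1/2$, and $|K-s|\le s$. Chernoff's bound therefore gives $\mathbb P(|K-s|\ge t)\le4e^{-t^2/(3s)}$ for all $t\ge0$. If $s$ is $\ell$-regular, $b_K-b_s$ is the sum of a variable with sub-Gaussian norm at most $C\ell\sqrt s$ and a variable bounded by $\gamma$. Lemma 2.2 then gives
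$$
R_s(0)\le\gamma+\log\mathbb Ee^{-(b_K-\mathbb Eb_K)}\le3\gamma+C\ell^2d .
$$

(a) For $j<k\le d$, Proposition 3.2 gives
$$
0\le b_k-b_j\le g_k-g_j+\gamma\le C(k-j)d/n+\gamma .
$$
So every $s$ is $(Cd/n)$-regular.

For (b) and (c) we use a maximal inequality. Let $a_0\le\dots\le a_d$ and $A=a_d-a_0$. Then at most $4A/\ell$ indices $s$ satisfy $|a_k-a_s|>\ell|k-s|$ for some $k$.

To see this, note that each such $s$ is an endpoint of an interval $[i,j]$ with $a_j-a_i>\ell(j-i)$. A minimal subfamily of these intervals with the same union covers no point more than twice, so its total length is at most $2A/\ell$. The number of integers in each interval is at most twice its length.

(b) Apply the inequality to $a_k=Ckd/n-g_k$, which is nondecreasing by Proposition 3.2(b) and has $A\le Cd^2/n$. Since $|b_k-b_s|\le|g_k-g_s|+\gamma$, all but $\delta d$ indices are $Cd/(\delta n)$-regular.

(c) Apply it to $a_k=b_k$, for which $A\le\bar g$. All but $\delta d$ indices are $\ell$-regular with $\ell=4\bar g/(\delta d)$. Since $\bar g\le Cd^2/n$, we have $\ell^2d\le C\delta^{-2}(d/n)\bar g$. ∎

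*Proof of Corollary 3.4.* Work on $\Omega_k$. A best Gaussian approximation $q=\mathcal N(a,\Sigma)$ to $\mu$ exists because $U$ grows quadratically. Its first-order conditions are $\mathbb E_q\nabla U=0$ and $\mathbb E_q\nabla^2U=\Sigma^{-1}$. By (8) and Lemma A.3, $\mathbb E_q|u|^2\le Cd$. So (iii) gives $\|\Sigma^{-1}-\kappa I\|\le C\sqrt{d/n}$, and hence $\|\Sigma\|\le C$.

The field $\nabla\log(q/\mu)=\nabla U-\Sigma^{-1}(u-a)$ and its Jacobian both have mean zero under $q$. Two applications of the Gaussian Poincaré inequality give
$$
\mathcal I(q\|\mu)\le C\,\mathbb E_q\|\nabla^3U\|_F^2\le C\sum_{i,j=1}^n|(XX^\top)_{ij}|^3 .
$$
The diagonal terms have total expectation at most $Ck^3/n^2$, and the others at most $Ck^{3/2}/n$. Lemma A.3 and (9) give the bound on $\bar g$.

When $d=o(n^{3/4})$, it follows that $(d/n)\bar g\to0$. Apply Theorem 3.1, and Theorem 3.3(c) with $\delta\to0$ slowly. ∎

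## C Gaussian example details

Here $X$ is again the full design, with columns $x_j$, and constants may depend on $\tau$. The posterior $\pi_m$ is Gaussian with precision $A_m=X_m^\top X_m+\tau^{-2}I$. Its best diagonal approximation has the same mean and precision $D_m=\operatorname{diag}A_m$, so
$$
\Delta_m=\tfrac12(\log\det D_m-\log\det A_m). \tag{11}
$$

**Lemma C.1.** The function $\sqrt{\Delta_m}$ is $\tau$-Lipschitz in $X_m$ for the Frobenius norm. For $j\notin m$,
$$
\frac{|X_m^\top x_j|^2}{2(\|X\|^2+\tau^{-2})^2}\le\Delta_{m\cup\{j\}}-\Delta_m\le\frac{\tau^4}{2}|X_m^\top x_j|^2 . \tag{12}
$$

*Proof.* Write $A=A_m$ and $D=D_m$. The gradient of $\Delta_m$ is $X_m(D^{-1}-A^{-1})$. Its squared norm is at most
$$
\operatorname{tr}\big[(D^{-1}-A^{-1})A(D^{-1}-A^{-1})\big]=\operatorname{tr}A^{-1}-\operatorname{tr}D^{-1}.
$$
The function $\phi(t)=-2\tau^2\log t-1/t$ is convex on $[\tau^{-2},\infty)$, which contains the spectrum of $A$. So $\operatorname{tr}\phi(D)\le\operatorname{tr}\phi(A)$ by Jensen's inequality. This says that $\operatorname{tr}A^{-1}-\operatorname{tr}D^{-1}\le4\tau^2\Delta_m$, and the Lipschitz bound follows.

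Put $a=|x_j|^2+\tau^{-2}$ and $Q=x_j^\top X_mA^{-1}X_m^\top x_j$. The increment in (12) equals $\frac12\log\frac{a}{a-Q}$, and the Schur complement $a-Q$ is at least $\tau^{-2}$. The increment therefore lies between $Q/(2a)$ and $\tau^2Q/2$. Bounding $a$ and the spectrum of $A$ gives (12). ∎

*Proof of Theorem 5.2.* Lemma A.1 with $L=\tau/\sqrt n$ gives $b_k\ge w_k$. By Lemma 2.2, $R(w)\le\mathbb E[g_K-w_K]\le2\tau^2G/n$. By (12), $0\le g_{k+1}-g_k\le\tau^4k/(2n)$, so $g_k\le\tau^4k(k-1)/(4n)$. ∎

*Proof of Theorem 5.1.* Put $\Lambda=p^3/n^2$.

**Upper bounds.** The preceding proof gives $G\le Cp^2/n$ and $g_k-b_k\le Cp^2/n^2$. It also shows that $g$ is $(Cp/n)$-Lipschitz on $\{0,\dots,p\}$. Lemma 2.2 and the bounded differences inequality give
$$
R(0)\le Cp^2/n^2+\log\mathbb Ee^{-(g_K-\mathbb Eg_K)}\le C\Lambda ,
$$
which also proves (b).

Let $m$ be any random model with independent inclusion indicators, independent of $X$. Conditioning on $m$ and using Lemma A.1,
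$$
\operatorname{Var}\Delta_m\le4\tau^2g_p/n+\operatorname{Var}g_{d_m}\le C\Lambda . \tag{13}
$$

**Growth of the gap.** Let $\mathcal E=\{\|X\|\le10\}$. Since $p\le n$, Gaussian concentration gives $\mathbb P(\mathcal E^c)\le e^{-32n}$. For $i\ne j$ we have $\mathbb E(x_i^\top x_j)^2=1/n$ and $\mathbb E(x_i^\top x_j)^4\le9/n^2$, so $\mathbb E[(x_i^\top x_j)^2\mathbf 1_{\mathcal E}]\ge1/(2n)$.

Put $\hat g_k=\mathbb E[\Delta_m\mathbf 1_{\mathcal E}]$ for $d_m=k$. By (12),
$$
g_{k+1}-g_k\ge\hat g_{k+1}-\hat g_k\ge ck/n . \tag{14}
$$
In particular, $G\ge cp^2/n$.

**A product decomposition of the posterior.** Pad $\theta^\circ$ with zeros to a vector in $\mathbb R^p$. Let $h=\theta^\circ+\xi$, with $\xi\sim\mathcal N(0,I_p/100)$ independent of everything else. Let $\varepsilon'$ be a further independent standard Gaussian vector. We may realize the noise as
$$
\varepsilon=X\xi+(I-XX^\top/100)^{1/2}\varepsilon'\ \text{ on }\mathcal E,\qquad\varepsilon=\varepsilon'\ \text{ on }\mathcal E^c .
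$$
On $\mathcal E$, the response depends on $m^\circ$ only through $h$. So the law of $m^\circ$ given $(\mathcal D,h)$ is the product measure $\nu_h$ with inclusion probabilities $\rho_j=\mathbb P(j\in m^\circ\mid h_j)$. Thus
$$
\pi=\mathbb E[\nu_h\mid\mathcal D]\quad\text{on }\mathcal E. \tag{15}
$$
The $\rho_j\in(0,1)$ are i.i.d. and independent of $X$. The number $v=\mathbb E\rho_1(1-\rho_1)\in(0,1/4]$ depends only on $\tau$.

For $0<t\le1$, let $\nu_h'$ be the product measure with inclusion probabilities $\rho_j-t\rho_j(1-\rho_j)$. Bounding each coordinate's KL divergence by its $\chi^2$ divergence gives $\mathrm{KL}(\nu_h'\|\nu_h)\le pt^2/4$. Write $\nu(F)=\sum_m\nu(m)F_m$. The Gibbs variational principle gives
$$
\log\nu_h(e^{-\Delta})\ge-\nu_h'(\Delta)-pt^2/4 . \tag{16}
$$

After averaging over $h$, the model sizes under $\nu_h$ and $\nu_h'$ are $K\sim\mathrm{Bin}(p,1/2)$ and $K'\sim\mathrm{Bin}(p,1/2-tv)$. For $\rho\ge1/4$ and $N\sim\mathrm{Bin}(p-1,\rho)$, (14) gives
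$$
\frac{d}{d\rho}\,\mathbb E\hat g_{\mathrm{Bin}(p,\rho)}=p\,\mathbb E[\hat g_{N+1}-\hat g_N]\ge cp^2/n ,
$$
and the same holds for $g$. So for some $c_1\in(0,1]$, both $\mathbb E\hat g_K-\mathbb E\hat g_{K'}$ and $\mathbb Eg_K-\mathbb Eg_{K'}$ are at least $c_1tp^2/n$. Take $t=c_1p/n$. Both differences are then at least $c_1^2\Lambda$, while $pt^2/4=c_1^2\Lambda/4$.

**Lower bound on the model error.** By (2), $\mathrm{KL}(\pi\|q_0)=\pi(\Delta)+\log\pi(e^{-\Delta})$, which is nonnegative and concave in $\pi$. Jensen's inequality with (15), followed by (16), gives
$$
R(0)\ge\mathbb E\big[\mathbf 1_{\mathcal E}\big(\nu_h(\Delta)-\nu'_h(\Delta)\big)\big]-pt^2/4\ge\tfrac34c_1^2\Lambda .
$$

**Part (c).** By (15) and Markov's inequality, $\log\pi(e^{-\Delta})\ge\log\nu_h(e^{-\Delta})-O_{\mathbb P}(1)$. With (16),
$$
\log\frac{q_0(m^\circ)}{\pi(m^\circ)}=-\Delta_{m^\circ}-\log\pi(e^{-\Delta})\le-\Delta_{m^\circ}+\nu_h'(\Delta)+\tfrac14c_1^2\Lambda+O_{\mathbb P}(1).
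$$
The variables $\Delta_{m^\circ}$ and $\nu_h'(\Delta)$ have means $\mathbb Eg_K$ and $\mathbb Eg_{K'}$. Both have variance at most $C\Lambda$, the second because it is a conditional expectation of a variable covered by (13).

The right side is therefore at most $-\frac34c_1^2\Lambda+O_{\mathbb P}(1+\sqrt\Lambda)$, which tends to $-\infty$ when $\Lambda\to\infty$. Hence
$$
1-\mathbb E\,\mathrm{TV}(\pi,q_0)=\mathbb E\min\{1,q_0(m^\circ)/\pi(m^\circ)\}\to0 .
$$

**Part (a).** If $p^2/n\to\infty$, then $G\ge cp^2/n$ and (13) give $\Delta_{m^\circ}\to\infty$ in probability. For $m=m^\circ$, let $q$ be the best diagonal Gaussian and put $P=D_m^{-1/2}A_mD_m^{-1/2}$. Under $q$,
$$
\log(q/\pi_m)=\Delta_m+\tfrac12Z^\top(P-I)Z
$$
with $Z$ standard Gaussian. The last term has mean zero and variance $\frac12\|P-I\|_F^2$.

On $\mathcal E$, the eigenvalues $\lambda_i$ of $P$ are at most $1+100\tau^2$, and they sum to $d_m$. So $2\Delta_m=\sum_i(\lambda_i-1-\log\lambda_i)\ge c\|P-I\|_F^2$. Chebyshev's inequality gives
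$$
1-\mathrm{TV}(q,\pi_m)=\mathbb E_q\min\{1,\pi_m/q\}\le e^{-\Delta_m/2}+C/\Delta_m ,
$$
which tends to zero in probability. ∎
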